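\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[H\"older observability and Pontryagin principles]{H\"older observability and Pontryagin principles for infinite-horizon discrete-time problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the weak Pontryagin principle in infinite horizon and discrete time, with states and controls in arbitrary Banach spaces. We assume that the data are $C^{1,\alpha}$ near the optimal process and that a small error in the state causes at most a H\"older loss of payoff. The second assumption holds in every discounted problem with uniformly Lipschitz dynamics and uniformly bounded, uniformly H\"older payoffs. For interior controls, we prove that the principle holds for all such problems with a given linearization if and only if unique continuation for the adjoint system either fails or is H\"older stable. H\"older stability yields a unique normal multiplier. It still does so under convex control constraints, provided that it is obtained from two-sided variations of the control. No closed range, finite codimension or exact controllability is required. For integrodifference equations on the line with dispersal symbol $e^{-|\xi|^b}$, freely controlled on a nonempty nondense open set, the criterion says that $b\geq1$ and that the set is thick.
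\end{abstract}
\maketitle
\noindent M.S.C. 2020: 49K27, 49K21, 93B07, 93C55, 90C48.

\section{Introduction}
We consider infinite-horizon problems of Optimal Control whose dynamics is a difference equation
\begin{equation}\label{eq11}
x_{t+1}=f_t(x_t,u_t),\qquad t\in\N,
\end{equation}
or a difference inequation
\begin{equation}\label{eq12}
x_{t+1}\leq f_t(x_t,u_t),\qquad t\in\N.
\end{equation}
Here $X$ and $U$ are real Banach spaces, $X_t\subset X$, $U_t\subset U$ and $f_t:X_t\times U_t\to X$. In \eqref{eq12} the order comes from a closed convex cone $X_+$. A process $(x_t,u_t)_{t\in\N}\in\prod_t(X_t\times U_t)$ is {\it admissible} if it obeys the dynamics and starts from a fixed $\sigma\in X_0$. Given payoffs $\phi_t:X_t\times U_t\to\R$, we call an admissible process $(\hat x_t,\hat u_t)_{t\in\N}$ {\it optimal} if
\[
\sum_{t=0}^{\infty}\big(\phi_t(x_t,u_t)-\phi_t(\hat x_t,\hat u_t)\big)\leq0
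\]
for every admissible process for which this series converges. Each of the three criteria used by Bachir and Blot in \cite{BB2} implies this one.

The {\it linearization} along the process is the sequence of operators
\[
A_t:=D_1f_t(\hat x_t,\hat u_t),\qquad B_t:=D_2f_t(\hat x_t,\hat u_t).
\]
A {\it multiplier} is a pair $(\lambda_0,(p_t)_{t\geq1})$, with $\lambda_0\geq0$ and $p_t\in X^*$, such that
\begin{align}
&p_t=A_t^*p_{t+1}+\lambda_0D_1\phi_t(\hat x_t,\hat u_t)&&(t\geq1),\label{AE}\\
&\langle\lambda_0D_2\phi_t(\hat x_t,\hat u_t)+B_t^*p_{t+1},\,u-\hat u_t\rangle\leq0&&(t\geq0,\ u\in U_t).\label{VI}
\end{align}
We say that the {\it Pontryagin principle holds} if there is a nonzero multiplier.

The usual route to this principle is the reduction to finite horizon of Halkin \cite{Ha} and Blot and Chebbi \cite{BC}: one fixes the state at time $T$, applies a multiplier rule, and lets $T\to\infty$. In finite dimension, invertibility, positivity or surjectivity assumptions keep the limit from vanishing \cite{Bl,BH,BN}. In Banach spaces, Bachir and Blot \cite{BB1,BB2} use conditions of finite codimension related to those of Li and Yong \cite{LY}. In \cite{BB2}, for instance, $X$ is separable, $Df_t$ is onto for $t\geq1$, and each $B_t$ has a closed range of finite codimension. In \cite{BB3} they replace finite codimension by exact controllability of the linearization in two steps. For general constrained problems, Liu, L\"u, Zhang and Zhang \cite{LLZZ} express finite codimension through a priori estimates. A different approach \cite{AKV} defines $p_t$ by an explicit series, under assumptions which make that series converge.

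These conditions are sufficient, and the range conditions among them exclude dynamics that smooth the state. Our purpose is to find the condition on the linearization that is also necessary. We do this for interior controls, in a class of problems which contains the usual discounted ones. If the system
\begin{equation}\label{hom}
p_t=A_t^*p_{t+1}\quad(t\geq1),\qquad B_t^*p_{t+1}=0\quad(t\geq0)
\end{equation}
has a nonzero solution, the principle holds trivially with $\lambda_0=0$. Otherwise, we prove that it holds for all problems of the class exactly when the solutions of $p_t=A_t^*p_{t+1}$ satisfy estimates
\[
\|p_s\|\leq C\Big(\sum_{t<T}\|B_t^*p_{t+1}\|\Big)^{\mu}\|p_T\|^{1-\mu},
\]
where $T$ and $C$ may depend on $s$ but $\mu\in(0,1)$ may not. This can happen even when every truncated problem has a single feasible point (Remark \ref{rem62}), so that the reduction to finite horizon retains no information about optimality.

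Estimates of this form go back to John's work on ill-posed problems \cite{Jo}. They are known for heat equations \cite{PW,WWZZ}, as is their dual interpretation as a bound on the cost of approximate control \cite{PWX}. Our proof combines that duality with a H\"older version of Clarke's calmness \cite{Cl} and with an iteration of Lyusternik--Graves type \cite{Gr} which, as in \cite{Mo}, uses only approximate inverses.

The results have two limits. With active control constraints we prove sufficiency only. We also ask for more regularity than \cite{BB2}, and for a hypothesis on the future payoff which cannot be deleted (Remark \ref{rem28}).

Section 2 contains the statements. Section 3 treats the linearized system and Section 4 the nonlinear one. The main results are proved in Section 5, and Section 6 applies them to integrodifference equations.

\section{The Pontryagin principles}
Products of Banach spaces carry the maximum norm. For a given admissible process $(\hat x_t,\hat u_t)_{t\in\N}$ we use the following conditions.
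\begin{enumerate}
\item[(H1)] Each $X_t$ is open and each $U_t$ is convex.
\item[(H2)] There is $\alpha\in(0,1]$ such that, for each $t$, the maps $f_t$ and $\phi_t$ coincide near $(\hat x_t,\hat u_t)$ with maps which are defined on a ball of $X\times U$ around that point and have an $\alpha$-H\"older Fr\'echet differential.
\item[(H3)] There is $\gamma\in(0,1]$, and for each $T\geq1$ there is $c_T>0$, with the following property. Every $x\in X_T$ with $\|x-\hat x_T\|\leq1/c_T$ is the initial state of a sequence $(x_t,u_t)_{t\geq T}$ which obeys the dynamics and the constraints, and for which the series below converges and
\[
\sum_{t\geq T}\big(\phi_t(x_t,u_t)-\phi_t(\hat x_t,\hat u_t)\big)\geq-c_T\|x-\hat x_T\|^\gamma .
\]
\end{enumerate}
Only the exponents are required to be independent of time. Differentials are those of the extensions in (H2).

For $\beta\in(0,1)$, we call a problem {\it $\beta$-discounted} if $f_t(X_t\times U_t)\subset X_{t+1}$ and $\phi_t=\beta^t\varphi_t$, and there are $M\geq1$ and $\theta\in(0,1]$ such that, for all $t$, $x$, $x'$, $u$,
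\begin{gather*}
\|f_t(x,u)-f_t(x',u)\|\leq M\|x-x'\|,\\
|\varphi_t(x,u)|\leq M,\qquad|\varphi_t(x,u)-\varphi_t(x',u)|\leq M\|x-x'\|^\theta.
\end{gather*}

\begin{remark}\label{rem21}
In a $\beta$-discounted problem governed by \eqref{eq11}, (H3) holds whatever the value of $\beta$. Choose $\gamma\in(0,\theta]$ with $\beta M^\gamma<1$, start from $x$ at time $T$ and keep the controls $\hat u_t$. Then $\|x_t-\hat x_t\|\leq M^{t-T}\|x-\hat x_T\|$. The $t$-th term of the series is therefore at most $2M\beta^tM^{\gamma(t-T)}\|x-\hat x_T\|^\gamma$ in absolute value.
\end{remark}

The two-sided variations of the control define seminorms on $U^*$:
\[
V_t:=\{v\in U:\|v\|\leq1,\ \hat u_t\pm v\in U_t\},\qquad |e|_t:=\sup_{v\in V_t}\langle e,v\rangle .
\]
An {\it adjoint solution on $[1,T]$} is a list $(p_1,\dots,p_T)$ in $X^*$ such that $p_t=A_t^*p_{t+1}$ for $1\leq t<T$. We consider unique continuation and its H\"older stable form, which we call {\it H\"older observability}.
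\begin{enumerate}
\item[(UC)] The only solution $(p_t)_{t\geq1}$ of \eqref{hom} is zero.
\item[(HO)] There is $\mu\in(0,1)$ such that, for each $s\geq1$, there are $T\geq s$ and $C>0$ for which every adjoint solution on $[1,T]$ satisfies
\[
\|p_s\|\leq C\Big(\sum_{t=0}^{T-1}|B_t^*p_{t+1}|_t\Big)^{\mu}\|p_T\|^{1-\mu}.
\]
\end{enumerate}
The controls are {\it interior} if $\hat u_t\in{\rm Int}(U_t)$ for all $t$. In that case $|\cdot|_t$ is equivalent to the norm of $U^*$, and (HO) depends only on the operators. When only the operators are given, (HO) is understood with that norm. For constant $(A,B)$ it then reduces to a single inequality: for some $n$, $C$ and $\mu$,
\[
\|(A^*)^nq\|\leq C\Big(\sum_{k=0}^n\|B^*(A^*)^kq\|\Big)^\mu\|q\|^{1-\mu}\qquad(q\in X^*).
\]

Unless we say otherwise, problems are governed by \eqref{eq11}. The main result is the following characterization.

\begin{theorem}\label{thm22}
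Let $A_t:X\to X$ and $B_t:U\to X$, $t\in\N$, be bounded linear operators. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] In every problem, the Pontryagin principle holds at each optimal process which satisfies {\rm(H1)--(H3)}, has interior controls and has the linearization $(A_t,B_t)_{t\in\N}$.
\item[(ii)] Either {\rm(UC)} fails or {\rm(HO)} holds.
\end{enumerate}
If $\sup_t\|A_t\|<\infty$, the equivalence remains true when {\rm(i)} is restricted to $\beta$-discounted problems, for any fixed $\beta\in(0,1)$.
\end{theorem}

Each implication holds in a stronger form. In the first, the sets $U_t$ need not be closed and may have empty interior.

\begin{theorem}\label{thm23}
At an optimal process which satisfies {\rm(H1)--(H3)} and {\rm(HO)}, there is a multiplier with $\lambda_0=1$. Every other multiplier is a nonnegative multiple of it.
\end{theorem}

\begin{theorem}\label{thm24}
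Suppose that $(A_t,B_t)_{t\in\N}$ satisfies {\rm(UC)} but not {\rm(HO)}. Let $\theta\in(0,1)$ and let $(\kappa_t)_{t\in\N}$ be a summable sequence of positive numbers. There are $C^\infty$ functions $\phi_t:X\times U\to\R$ such that:
\begin{enumerate}
\item[(1)] $\phi_t(0,0)=0$, $|\phi_t|\leq\kappa_t$, and $\phi_t$ is $\theta$-H\"older with constant $\kappa_t$;
\item[(2)] the zero process maximizes $\sum_t\phi_t(x_t,u_t)$ among all the solutions of $x_{t+1}=A_tx_t+B_tu_t$, $x_0=0$, $u_t\in U$;
\item[(3)] the only multiplier at this process is zero.
\end{enumerate}
\end{theorem}

In this theorem the H\"older constants are controlled in $t$, but the differentials are not. When the hypotheses of Theorem \ref{thm23} are uniform in time, we also obtain a transversality condition, for every discount factor.

\begin{theorem}\label{thm25}
Consider an optimal process of a $\beta$-discounted problem which satisfies {\rm(H1)}. Assume that there are $r,C>0$, $\alpha\in(0,1]$, $\mu\in(0,1)$ and $n\in\N$ such that:
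\begin{enumerate}
\item[(a)] for all $t$, $X_t$ contains the ball of radius $r$ around $\hat x_t$, and {\rm(H2)} holds on the ball of radius $r$ around $(\hat x_t,\hat u_t)$, where $Df_t$ and $D\varphi_t$ are bounded by $C$ and $\alpha$-H\"older with constant $C$;
\item[(b)] for all $s\geq1$, every adjoint solution on $[1,s+n]$ satisfies
\[
\|p_s\|\leq C\Big(\sum_{t=s-1}^{s+n-1}|B_t^*p_{t+1}|_t\Big)^{\mu}\|p_{s+n}\|^{1-\mu}.
\]
\end{enumerate}
Then the multiplier with $\lambda_0=1$ exists and satisfies $\sup_t\beta^{-t}\|p_t\|<\infty$.
\end{theorem}

The next two statements concern hypotheses of \cite{BB2}. The first needs no interior point of $X_+$. The second shows that finite codimension is one way of securing assertion (ii) of Theorem \ref{thm22}. It needs neither separability nor surjectivity of $Df_t$.

\begin{corollary}\label{cor26}
In a problem governed by \eqref{eq12}, consider an optimal process which satisfies {\rm(H1)--(H3)} and {\rm(HO)}. There is a multiplier with $\lambda_0=1$ such that $p_{t+1}\geq0$ and $\langle p_{t+1},f_t(\hat x_t,\hat u_t)-\hat x_{t+1}\rangle=0$ for all $t\in\N$.
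\end{corollary}

\begin{corollary}\label{cor27}
Consider an optimal process with interior controls which satisfies {\rm(H1)--(H3)}. If the reachable space $R_T:=\sum_{t<T}A_{T-1}\cdots A_{t+1}B_t(U)$ has finite codimension in $X$ for infinitely many $T$, then the Pontryagin principle holds.
\end{corollary}

\begin{remark}\label{rem28}
Theorem \ref{thm23} is false without (H3). Take $X_t=U_t=\R$, $\sigma=0$, $f_0=\phi_0=u$, and $f_t=x^2$, $\phi_t=-t^{2^t}x^2$ for $t\geq1$. The payoff at time $t\geq1$ is $-(tu_0)^{2^t}$, so the total is $-\infty$ unless $u_0=0$. Hence the zero process is optimal, and (HO) holds because $A_t=0$. However, \eqref{AE} gives $p_t=0$ for all $t$, and then \eqref{VI} gives $\lambda_0=0$.
\end{remark}

The proof of Theorem \ref{thm23} has two steps. In Lemma \ref{lem42}, finitely many corrections bring a perturbed process so close to the optimal one that the loss allowed by (H3) is negligible. This gives an interpolation inequality for the differential of the payoff. Lemma \ref{lem32} turns that inequality into a multiplier, which is obtained from Cauchy sequences and not by weak$^*$ compactness.

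\section{Preliminary results of Functional Analysis}
For $T\geq1$, let $Z_T$ be the space of the sequences $z=(\xi_t,v_t)_{t\in\N}$ in $X\times U$ with $\xi_0=0$ and $(\xi_t,v_t)=0$ for $t\geq T$. Let $Y_T$ be the space of the sequences $w=(w_t)_{t\geq1}$ in $X$ with $w_t=0$ for $t>T$. These spaces carry the supremum norm and increase with $T$. Their unions are denoted by $Z$ and $Y$. The dual of $Y_T$ is $(X^*)^T$, with the norm $\|p\|_T:=\sum_{t=1}^T\|p_t\|$.

Define $L:Z\to Y$ by $(Lz)_{t+1}:=\xi_{t+1}-A_t\xi_t-B_tv_t$. Then $L(Z_T)\subset Y_T$ and, for $z\in Z_T$,
\begin{equation}\label{eq31}
\langle p,Lz\rangle=\sum_{t=1}^{T-1}\langle p_t-A_t^*p_{t+1},\xi_t\rangle-\sum_{t=0}^{T-1}\langle B_t^*p_{t+1},v_t\rangle.
\end{equation}
We assume (H1) and put
\[
K_T:=\{z\in Z_T:\|z\|\leq1,\ \hat u_t+v_t\in U_t\text{ for all }t\},\qquad S_T:=K_T\cap(-K_T).
\]
These sets are convex, contain $0$ and increase with $T$. In particular $aK_T+a'S_T\subset(a+a')K_T$ for $a,a'\geq0$. By \eqref{eq31},
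\[
\rho_T(p):=\sup_{z\in S_T}\langle p,Lz\rangle=\sum_{t=1}^{T-1}\|p_t-A_t^*p_{t+1}\|+\sum_{t=0}^{T-1}|B_t^*p_{t+1}|_t .
\]

In Sections 3 and 4, $C$ denotes a constant which may change from line to line. All constants and horizons depend only on the given time $s$ or $T$ and on the {\it structural data}. These are the exponents $\alpha,\gamma,\mu$, the numbers $c_T$, the horizons and constants in (HO) and, for each $t$, a radius for the neighborhoods in (H1) and (H2) together with bounds for the differentials and their H\"older constants.

\subsection{Approximate solutions of the linearized system}

\begin{lemma}\label{lem31}
Assume {\rm(HO)}. For each $s\geq1$ there are $T\geq s$ and $C\geq1$ such that, for all $w\in Y_s$ and $\eta\in(0,1]$, there is $y$ with
\[
y\in C\eta^{-1/2}\|w\|\,S_T,\qquad\|Ly-w\|\leq\eta\|w\|.
\]
\end{lemma}

\begin{proof}
First let $T$ be the horizon which (HO) attaches to $s$. Take any $p\in(X^*)^T$, and let $q$ be the adjoint solution on $[1,T]$ with $q_T=p_T$. Backward induction gives $\|p-q\|_T\leq C\rho_T(p)$. Since $\rho_T$ is a seminorm dominated by $C\|\cdot\|_T$, it follows that $\rho_T(q)\leq C\rho_T(p)$. Moreover $\|q\|_s\leq C\|q_s\|$. Applying (HO) to $q$, we get
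\[
\|p\|_s\leq C\rho_T(p)^\mu\|p_T\|^{1-\mu}+C\rho_T(p)\leq C\rho_T(p)^\mu\|p\|_T^{1-\mu}.
\]
We can bound the factor $\|p\|_T$ by the same estimate, with $T$ in the role of $s$, and so on. Since $\rho_T$ increases with $T$, after $k$ steps we obtain a new horizon $T$ such that
\[
\|p\|_s\leq C\rho_T(p)^{1-\nu}\|p\|_T^{\nu}\quad\text{for all }p\in(X^*)^T,\qquad\nu=(1-\mu)^k.
\]
Choose $k$ so that $\nu\leq1/3$, that is, $\nu/(1-\nu)\leq1/2$. Young's inequality gives
\[
\|p\|_s\leq C\eta^{-1/2}\rho_T(p)+\tfrac\eta2\|p\|_T\qquad(0<\eta\leq1).
\]
The right-hand side is the support function of the convex set
\[
E:=C\eta^{-1/2}L(S_T)+\{w'\in Y_T:\|w'\|\leq\eta/2\}.
\]
By the Hahn--Banach theorem, the unit ball of $Y_s$ lies in the closure of $E$. Each of its points is therefore within $\eta/2$ of a point of $E$, and the lemma follows by homogeneity.
\end{proof}

\subsection{A key lemma}

\begin{lemma}\label{lem32}
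Assume {\rm(HO)}. Let $\ell:Z\to\R$ be linear, and suppose that for each $T\geq1$ there is $M_T\geq0$ such that
\begin{equation}\label{eq32}
\ell(z)\leq M_T\|Lz\|^{1/2}\qquad(z\in K_T).
\end{equation}
Then there is a sequence $(p_t)_{t\geq1}$ in $X^*$ such that $\ell(z)\leq\langle p,Lz\rangle$ for all $z\in\bigcup_TK_T$. Moreover $\|p\|_s\leq7CM_T$, where $T$ and $C$ are attached to $s$ by Lemma \ref{lem31}.
\end{lemma}

\begin{proof}
By homogeneity,
\begin{equation}\label{eq33}
\ell(z)\leq M_T\,(a\|Lz\|)^{1/2}\qquad(a\geq0,\ z\in aK_T).
\end{equation}
For $z\in aS_T$ the same bound holds for $|\ell(z)|$.

Call a sequence $(y_n)_{n\in\N}$ {\it adapted} to $w\in Y$ if there are $T$ and $a$ such that
\[
y_n\in a4^nS_T\quad\text{and}\quad\|Ly_n-w\|\leq a16^{-n}\qquad\text{for all }n.
\]
Every $w\in Y_s$ has an adapted sequence with $y_0=0$ and $a=C\|w\|$, where $T$ and $C$ are those of Lemma \ref{lem31}.

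For an adapted sequence we have $y_{n+1}-y_n\in5a4^nS_T$ and $\|L(y_{n+1}-y_n)\|\leq2a16^{-n}$. Thus \eqref{eq33} gives
\begin{equation}\label{eq34}
|\ell(y_{n+1})-\ell(y_n)|\leq\sqrt{10}\,M_T\,a\,2^{-n},
\end{equation}
and $P(w):=\lim_n\ell(y_n)$ exists. If $(y'_n)$ is also adapted to $w$, we may use the same $T$ and $a$ for both sequences, and \eqref{eq33} gives $\ell(y_n-y_n')\to0$. Hence $P(w)$ depends only on $w$.

A linear combination of adapted sequences is adapted to the corresponding combination of their targets, so $P$ is linear on $Y$. Summing \eqref{eq34} gives $|P(w)|\leq7CM_T\|w\|$ on $Y_s$. Therefore $P(w)=\langle p,w\rangle$ for a sequence $p$ in $X^*$ which satisfies the stated bound.

Finally, let $z\in K_s$, and let $(y_n)$ be adapted to $Lz$ with $T\geq s$. Then $z-y_n\in(1+a4^n)K_T$ and $\|L(z-y_n)\|\leq a16^{-n}$. By \eqref{eq33}, $\lim_n\ell(z-y_n)\leq0$, that is, $\ell(z)\leq P(Lz)$.
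\end{proof}

\section{Multipliers}
In this section the process is optimal and satisfies (H1)--(H3). We show that Lemma \ref{lem32} applies to the functional
\[
\ell(z):=\sum_{t}D\phi_t(\hat x_t,\hat u_t)(\xi_t,v_t).
\]
For $z\in\delta K_T$ with $\delta$ small, define the gain and the defect of $z$ by
\begin{align*}
F(z)&:=\sum_t\big(\phi_t(\hat x_t+\xi_t,\hat u_t+v_t)-\phi_t(\hat x_t,\hat u_t)\big),\\
G(z)_{t+1}&:=\hat x_{t+1}+\xi_{t+1}-f_t(\hat x_t+\xi_t,\hat u_t+v_t).
\end{align*}
These formulas do not involve $T$. We have $G(z)\in Y_T$ and $G(0)=0$. By (H2) and the mean value inequality, for each $T$, all small $\delta$ and all $z,z'\in\delta K_T$,
\begin{equation}\label{eq41}
|F(z)-\ell(z)|\leq C\delta^{1+\alpha},\qquad
\|G(z')-G(z)-L(z'-z)\|\leq C\delta^\alpha\|z'-z\|.
\end{equation}

\begin{lemma}\label{lem41}
For each $T\geq1$ there are $\delta_T>0$ and $C$ such that $F(z)\leq C\|G(z)\|^\gamma$ for all $z\in\delta_TK_T$.
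\end{lemma}

\begin{proof}
For $t<T$ put $u_t:=\hat u_t+v_t\in U_t$ and $x_{t+1}:=f_t(x_t,u_t)$, with $x_0=\sigma$. The errors $e_t:=x_t-\hat x_t-\xi_t$ satisfy $e_0=0$ and
\[
e_{t+1}=f_t(x_t,u_t)-f_t(\hat x_t+\xi_t,u_t)-G(z)_{t+1}.
\]
The maps $f_t$ are Lipschitz near the optimal process, and $\|G(z)\|\leq C\delta_T$. If $\delta_T$ is small, induction shows that for $t\leq T$ the point $x_t$ is defined, belongs to $X_t$, stays in the neighborhood given by (H2), and satisfies $\|e_t\|\leq C\|G(z)\|$. Since $\xi_T=0$, we get $\|x_T-\hat x_T\|\leq C\|G(z)\|\leq1/c_T$.

Continue the process from $x_T$ as in (H3). The result is admissible and its series of payoff differences converges. As the $\phi_t$ are Lipschitz near the optimal process, optimality gives
\[
0\geq F(z)-C\|G(z)\|-c_T\big(C\|G(z)\|\big)^\gamma .
\]
We may assume $\|G(z)\|\leq1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem42}
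Assume also {\rm(HO)}. For each $s\geq1$ there is $M_s$ such that $\ell(z)\leq M_s\|Lz\|^{1/2}$ for all $z\in K_s$.
\end{lemma}

\begin{proof}
Fix an integer $m$ with $m\gamma\geq1+2/\alpha$. Put $T_0:=s$, and for $j<m$ let $T_{j+1}$ be the horizon which Lemma \ref{lem31} attaches to $T_j$. Only these finitely many horizons are used.

Let $\eta\in(0,1]$ be small, and put $\delta:=\eta^{2/\alpha}$, so that $\delta^\alpha=\eta^2$. Suppose that $z\in K_s$ and $\|Lz\|\leq\eta^2$. We construct $z^0,\dots,z^m$ such that
\begin{equation}\label{eq42}
z^j\in\delta z+C_j\delta\eta\,S_{T_j},\qquad\|G(z^j)\|\leq C_j\,\delta\,\eta^{2+j},
\end{equation}
with constants $C_j$ independent of $z$ and $\eta$. For small $\eta$ the first relation implies $z^j\in2\delta K_{T_j}$, so that \eqref{eq41} and Lemma \ref{lem41} can be applied with $T=T_m$.

For $z^0:=\delta z$, \eqref{eq42} follows from \eqref{eq41}. Suppose that $z^j$ is constructed and $j<m$. Since $G(z^j)\in Y_{T_j}$ and $\eta^{-1/2}\leq\eta^{-1}$, Lemma \ref{lem31} gives $y^j$ with
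\[
y^j\in C\eta^{-1}\|G(z^j)\|\,S_{T_{j+1}},\qquad\|Ly^j-G(z^j)\|\leq\eta\|G(z^j)\|.
\]
Put $z^{j+1}:=z^j-y^j$. As $y^j\in C\delta\eta\,S_{T_{j+1}}$, the first relation in \eqref{eq42} holds for $j+1$. The second follows from \eqref{eq41}:
\[
\|G(z^{j+1})\|\leq\|G(z^j)-Ly^j\|+C\eta^2\|y^j\|\leq C\eta\|G(z^j)\|.
\]

By Lemma \ref{lem41} and the choice of $m$,
\[
F(z^m)\leq C\eta^{m\gamma}\leq C\delta\eta.
\]
On the other hand, \eqref{eq41} and \eqref{eq42} give $F(z^m)\geq\delta\ell(z)-C\delta\eta$. Thus there are $\eta_0>0$ and $C$ such that
\[
z\in K_s,\quad0<\eta\leq\eta_0,\quad\|Lz\|\leq\eta^2\quad\Longrightarrow\quad\ell(z)\leq C\eta.
\]
If $\|Lz\|^{1/2}<\eta_0$, let $\eta$ decrease to $\|Lz\|^{1/2}$. Otherwise the conclusion follows from the boundedness of $\ell$ on $K_s$.
\end{proof}

\section{The proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{thm23}]
By Lemmas \ref{lem42} and \ref{lem32}, there is $p$ such that $\ell(z)\leq\langle p,Lz\rangle$ on $\bigcup_TK_T$. Use \eqref{eq31} with a $z$ whose only nonzero component is $\xi_t$, $t\geq1$. Since $\xi_t$ ranges over the unit ball, we get \eqref{AE} with $\lambda_0=1$. Next let the only nonzero component be $v_t=\varepsilon(u-\hat u_t)$, with $u\in U_t$ and $\varepsilon>0$ small. This gives \eqref{VI}.

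Let $(\lambda_0,p')$ be any multiplier, and put $q:=p'-\lambda_0p$. Then $q_t=A_t^*q_{t+1}$ for $t\geq1$. For both multipliers, \eqref{VI} is an equality when $u-\hat u_t\in V_t$. Hence $|B_t^*q_{t+1}|_t=0$ for all $t$, and (HO) gives $q=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm24}]
We superpose small payoffs for each of which the zero process is optimal, but whose multipliers are unbounded at a fixed time.

{\it Step 1: almost unobserved adjoint solutions.} Condition (HO) fails for the exponent $\mu=1-\theta$, so there is $s\geq1$ for which no $T$ and $C$ are suitable. For $n\geq s$ put
\[
\varepsilon_n:=\frac{2^{-n}}{n+2}\min_{t\leq n}\kappa_t .
\]
For an adjoint solution $p$ on $[1,n]$, write $N(p):=\sum_{t<n}\|B_t^*p_{t+1}\|$. Among the solutions with $\|p_s\|=n$, the product $N(p)^{1-\theta}\|p_n\|^\theta$ takes arbitrarily small values. Since $N(p)\leq C_n\|p_n\|$, the number $N(p)$ is at most $C_n^\theta$ times this product. We can therefore choose an adjoint solution $p^n$ on $[1,n]$ and a number $\delta_n>0$ with
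\begin{equation}\label{eq51}
\|p^n_s\|=n,\qquad N(p^n)\leq\delta_n\leq\varepsilon_n,\qquad\delta_n^{1-\theta}\|p_n^n\|^\theta\leq\varepsilon_n.
\end{equation}
Put $p_t^n:=0$ for $t>n$.

Consider the continuous linear map $\Lambda:\prod_{t\geq1}X^*\to\prod_{t\geq0}(X\times U)^*$ between Fr\'echet spaces given by
\[
(\Lambda p)_0:=(0,-B_0^*p_1),\qquad(\Lambda p)_t:=(p_t-A_t^*p_{t+1},-B_t^*p_{t+1})\quad(t\geq1).
\]
It is injective by (UC). Let $\ell^n:=\Lambda p^n$. Then $\ell_t^n=(0,-B_t^*p^n_{t+1})$ for $t<n$, $\ell_n^n=(p_n^n,0)$, and $\ell_t^n=0$ for $t>n$. In particular $\|\ell_t^n\|\leq\delta_n$ for $t\neq n$. Every solution of the linear system with $x_0=0$ satisfies $\langle p_n^n,x_n\rangle=\sum_{t<n}\langle B_t^*p^n_{t+1},u_t\rangle$, that is,
\begin{equation}\label{eq52}
\sum_{t=0}^n\ell_t^n(x_t,u_t)=0.
\end{equation}

{\it Step 2: a differential without multiplier.} For a bounded real sequence $a=(a_n)_{n\geq s}$, the series $\Gamma a:=\sum_na_n\ell^n$ converges in each coordinate. It defines a continuous linear map $\Gamma$ on the Banach space of bounded sequences. Suppose that the range of $\Gamma$ were contained in that of $\Lambda$. Then $\Lambda^{-1}\Gamma$ would have a closed graph, and would be continuous. This is impossible, because it sends the $n$-th unit vector to $p^n$, and $\|p_s^n\|=n$. So we can fix $a$ with $\sup_n|a_n|\leq1$ such that $\Gamma a$ is not in the range of $\Lambda$.

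{\it Step 3: the payoffs.} Take a $C^\infty$ function $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put
\[
\psi_n(r):=\int_0^r\chi(y)\chi(-y-n)\,dy.
\]
Then $\psi_n$ is $1$-Lipschitz, $\psi_n(0)=0$, $\psi_n'(0)=1$ and $-n-1\leq\psi_n\leq1$. For each $k\geq1$, the derivative $\psi_n^{(k)}$ is bounded independently of $n$. Moreover
\begin{equation}\label{eq53}
r_0+\dots+r_n=0\quad\Longrightarrow\quad\psi_n(r_0)+\dots+\psi_n(r_n)\leq0.
\end{equation}
Indeed, if all $r_t\geq-n$, then $\psi_n(r_t)\leq r_t$ for all $t$. Otherwise one term is at most $-n$, and each of the other $n$ terms is at most $1$.

Define
\[
\phi_t(\zeta):=\sum_{n\geq\max(s,t)}\delta_n\,\psi_n\big(a_n\ell_t^n(\zeta)/\delta_n\big),\qquad\zeta\in X\times U.
\]
The $n$-th term is bounded by $(n+1)\varepsilon_n$. For $n>t$ and $k\geq1$, its $k$-th differential is bounded by $C_k\delta_n$. Hence $\phi_t$ is of class $C^\infty$, and $D\phi_t(0,0)=(\Gamma a)_t$. By \eqref{eq51}, the increment of the $n$-th term between $\zeta$ and $\zeta'$ is at most
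\[
\min\big\{(n+2)\delta_n,\ \|\ell_t^n\|\,\|\zeta-\zeta'\|\big\}\leq(n+2)\,\delta_n^{1-\theta}\|\ell_t^n\|^\theta\|\zeta-\zeta'\|^\theta\leq(n+2)\varepsilon_n\|\zeta-\zeta'\|^\theta.
\]
The choice of $\varepsilon_n$ now gives (1).

Along any solution of the linear system with $x_0=0$, the double series defining $\sum_t\phi_t(x_t,u_t)$ converges absolutely. For each $n$, the sum over $t\leq n$ is nonpositive by \eqref{eq52} and \eqref{eq53}. This proves (2).

Finally, since $U_t=U$, a multiplier satisfies $\Lambda p=\lambda_0\Gamma a$. Step 2 forces $\lambda_0=0$, and then $p=0$ because $\Lambda$ is injective. This proves (3).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm22}]
If (UC) fails, a nonzero solution of \eqref{hom} is a multiplier with $\lambda_0=0$. If (HO) holds, Theorem \ref{thm23} applies. Thus (ii) implies (i).

Suppose that (ii) is false. Apply Theorem \ref{thm24} with $\kappa_t:=2^{-t}\prod_{j<t}(1+\|A_j\|)^{-1}$ and any $\theta\in(0,1)$. The resulting problem, with $X_t=X$ and $U_t=U$, satisfies (H1) and (H2). Starting from $x$ at time $T$ with zero controls, we have $|\phi_t(x_t,0)|\leq2^{-t}\|x\|^\theta$, so (H3) holds too. Hence (i) is false. If $\sup_t\|A_t\|<\infty$, take instead $\kappa_t:=\beta^t$. The problem is then $\beta$-discounted, and (H3) follows from Remark \ref{rem21}.
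\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm25}]
Remark \ref{rem21} and Theorem \ref{thm23} give the multiplier $(1,p)$. For $k\in\N$, the process $(\hat x_{t+k},\hat u_{t+k})_{t\in\N}$ is optimal for the shifted problem with dynamics $f_{t+k}$, payoffs $\beta^t\varphi_{t+k}$ and initial state $\hat x_k$. By (a), (b) and Remark \ref{rem21}, these problems satisfy (H1)--(H3) and (HO) with structural data independent of $k$. Lemmas \ref{lem42} and \ref{lem32} therefore bound the first term of their normal multipliers independently of $k$. By uniqueness, the normal multiplier of the $k$-th problem is $(\beta^{-k}p_{t+k})_{t\geq1}$. Hence $\sup_k\beta^{-k}\|p_{k+1}\|<\infty$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor26}]
Write \eqref{eq12} as $x_{t+1}=f_t(x_t,u_t)-k_t$, with the control $(u_t,k_t)\in U_t\times X_+$. Conditions (H1)--(H3) are preserved. So is (HO), because the new sets of two-sided variations contain $V_t\times\{0\}$. Theorem \ref{thm23} gives \eqref{AE} and \eqref{VI} with $\lambda_0=1$, together with $\langle p_{t+1},k-\hat k_t\rangle\geq0$ for all $k\in X_+$. Taking $k=0$ and $k=2\hat k_t$ gives $\langle p_{t+1},\hat k_t\rangle=0$, and then $p_{t+1}\geq0$.
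\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor27}]
By Theorem \ref{thm22}, it suffices to deduce (HO) from (UC). Let $T$ range over the times at which $R_T$ has finite codimension. As the range of a bounded operator, $R_T$ is then closed. By the closed range theorem, adjoint solutions on $[1,T]$ satisfy
\[
{\rm dist}(p_T,R_T^\perp)\leq C\sum_{t<T}\|B_t^*p_{t+1}\|.
\]
For $s\leq T$, let $E_{s,T}:=A_s^*\cdots A_{T-1}^*(R_T^\perp)$. This is the set of the values at time $s$ of the adjoint solutions on $[1,T]$ for which all the $B_t^*p_{t+1}$ vanish. These spaces are finite-dimensional and decrease with $T$, so they equal some $E_s$ for large $T$. We have $A_s^*(E_{s+1})=E_s$ and $B_{s-1}^*(E_s)=\{0\}$. Every element of $E_s$ is thus the value at time $s$ of a solution of \eqref{hom}, and (UC) gives $E_s=\{0\}$. For large $T$ we obtain
\[
\|p_s\|\leq C\,{\rm dist}(p_T,R_T^\perp)\leq C\sum_{t<T}\|B_t^*p_{t+1}\|.
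\]
Together with $\|p_s\|\leq C\|p_T\|$, this gives (HO).
\end{proof}

\section{Appendix: An application to integrodifference equations}
Integrodifference equations describe populations which alternately grow and disperse \cite{KS}. Let $0<b\leq2$, and let $Q$ be the Fourier multiplier with symbol $e^{-|\xi|^b}$ on the real space $L^2(\R)$. Its kernel is Gaussian for $b=2$ and is the Cauchy kernel for $b=1$. Let $\omega\subset\R$ be open, nonempty and not dense, and fix $\beta\in(0,1)$. A {\it dispersal problem} is a $\beta$-discounted problem with $X_t=L^2(\R)$, $U_t=L^2(\omega)\subset L^2(\R)$ and
\begin{equation}\label{eq61}
x_{t+1}=Q(g\circ x_t+u_t),
\end{equation}
where $g\in C^2(\R)$, $g(0)=0$, and $g'$ and $g''$ are bounded.

Since $Q$ is bounded on $L^2$ and from $L^1$ to $L^2$, Taylor's formula shows that the right-hand side of \eqref{eq61} has a bounded Lipschitz differential. The adjoints of the linearization are
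\begin{equation}\label{eq62}
A_t^*q=g'(\hat x_t)\,Qq,\qquad B_t^*q=(Qq)|_\omega.
\end{equation}
The range of $Df_t$ lies in the range of $Q$, which has infinite codimension. So the range conditions of \cite{BB2,BB3} never hold here.

A measurable set $E\subset\R$ is {\it thick} if there are $R,c>0$ such that $E\cap[y-R,y+R]$ has measure at least $c$ for every $y\in\R$.

\begin{theorem}\label{thm61}
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] In every dispersal problem, the Pontryagin principle holds at each optimal process which satisfies {\rm(H2)}.
\item[(ii)] $b\geq1$ and $\omega$ is thick.
\end{enumerate}
Under {\rm(ii)}, each such process has a unique multiplier with $\lambda_0=1$. It satisfies $\|p_t\|=O(\beta^t)$ if the $D\varphi_t$ exist everywhere and are bounded and $\alpha$-H\"older uniformly in $t$.
\end{theorem}

The harmonic analysis below is of a familiar kind, and we give the details for completeness. Step 1 is the harmonic measure argument behind the Logvinenko--Sereda theorem \cite{HJ}; for $b=2$ its conclusion is in \cite{WWZZ}. Step 2 is an antilocality property in the sense of \cite{SG}. Step 3 uses wave packets, as in Koenig's study of the fractional heat equation \cite{Ko}.

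\begin{proof}
{\it Step 1: {\rm(ii)} implies {\rm(i)}.} Let $q\in L^2(\R)$ and $h:=Qq$. Since $e^{-|\xi|^b}\leq e^{1-|\xi|}$, the function $h$ extends holomorphically to $|{\rm Im}\,\zeta|<1$. It is bounded on the strip $0\leq{\rm Im}\,\zeta\leq1/2$, and its $L^2$ norm on each horizontal line of this strip is at most $e\|q\|$.

Let $\nu_x$ be the harmonic measure of the strip at $x+i/4$. On each boundary line it has the density $y\mapsto1/\cosh(2\pi(x-y))$. By thickness, there is $\mu\in(0,1/2]$ such that $\nu_x(\omega)\geq\mu$ for all $x$. Split $\nu_x$ into a part of mass $\mu$ carried by $\omega$ and a remainder of mass $1-\mu$. The subharmonicity of $\log|h|^2$ and Jensen's inequality on each part give
\[
|h(x+i/4)|^2\leq2\Big(\int_\omega|h|^2\,d\nu_x\Big)^\mu\Big(\int|h|^2\,d\nu_x\Big)^{1-\mu}.
\]
Integrate in $x$ and apply H\"older's inequality. As $h$ is real on $\R$, Plancherel's theorem gives $\|h\|\leq\|h(\cdot+i/4)\|$. Therefore
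\begin{equation}\label{eq63}
\|Qq\|\leq C\|Qq\|_{L^2(\omega)}^\mu\|q\|^{1-\mu}.
\end{equation}
By \eqref{eq62}, adjoint solutions satisfy $\|p_s\|\leq C\|B_s^*p_{s+1}\|^\mu\|p_{s+1}\|^{1-\mu}$, uniformly in $s$. Remark \ref{rem21} and Theorems \ref{thm23} and \ref{thm25} give (i) and the last two assertions.

For the converse we take $g(x)=x$. By Theorem \ref{thm24} with $\kappa_t=\beta^t$, it suffices to show that (UC) holds, and that (HO) fails when (ii) is false. We use the following formula. For $b<1$ and $j\geq1$, the kernel $k_j(x)=\pi^{-1}{\rm Re}\int_0^\infty e^{i|x|\xi-j\xi^b}d\xi$ of $Q^j$ becomes, after rotating the path of integration to the imaginary axis,
\begin{equation}\label{eq64}
k_j(x)=\int_0^\infty e^{-r|x|}m_j(r)\,dr\qquad(x\neq0),
\end{equation}
where $m_j(r):=\pi^{-1}e^{-jr^b\cos(\pi b/2)}\sin\big(jr^b\sin(\pi b/2)\big)$. Note that $|m_j|\leq1$ and that the zeros of $m_j$ are isolated.

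{\it Step 2: {\rm(UC)} holds.} If $p$ solves \eqref{hom}, then for each $t\geq1$ both $q:=p_t$ and $Qq$ vanish on $\omega$. For $b\geq1$, the function $Qq$ is real analytic. Hence $Qq=0$ and $q=0$.

Let $b<1$. After a translation, $(-\varepsilon,\varepsilon)\subset\omega$. The functions
\[
\Phi_\pm(r):=\int_\varepsilon^\infty e^{-ry}q(\pm y)\,dy
\]
are bounded by $\|q\|e^{-\varepsilon r}/\sqrt{2r}$, and the same is true with $|q|$ in place of $q$. By \eqref{eq64} and Fubini's theorem,
\[
0=Qq(x)=\int_0^\infty m_1(r)\big(e^{rx}\Phi_+(r)+e^{-rx}\Phi_-(r)\big)\,dr\qquad(|x|<\varepsilon).
\]
The integral is holomorphic in the strip $|{\rm Re}\,x|<\varepsilon$, so it vanishes on the imaginary axis. Uniqueness for the Fourier transform gives $m_1\Phi_\pm=0$. Thus $\Phi_\pm=0$, and uniqueness for the Laplace transform gives $q=0$.

{\it Step 3: {\rm(HO)} implies {\rm(ii)}.} For $s=1$, (HO) provides $T$, $C$ and $\mu$ such that
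\begin{equation}\label{eq65}
\|Q^{T-1}q\|\leq C\Big(\sum_{j=1}^T\|Q^jq\|_{L^2(\omega)}\Big)^\mu\|q\|^{1-\mu}\qquad(q\in L^2(\R)).
\end{equation}
If $\omega$ is not thick, there are points $y_N$ such that $\omega\cap[y_N-N,y_N+N]$ has measure at most $1/N$. Apply \eqref{eq65} to the translates $q(\cdot-y_N)$ of a fixed $q\neq0$. The right-hand side tends to zero while the left-hand side is a positive constant, which is a contradiction.

Now let $b<1$. After a translation, $\omega$ does not meet $[-3d,3d]$ for some $d>0$. Let $q_0(y):=e^y{\bf1}_{[0,d]}(y)$, so that $|\widehat{q_0}(\xi)|\geq c/(1+|\xi|)$ with $c>0$. For $N\geq1$ put $\tau:=d/N$, and let $q_N$ be obtained by applying $N$ times to $q_0$ the operator
\[
q\mapsto\tfrac12\big(q(\cdot+\tau)-q(\cdot-\tau)\big).
\]
Then $q_N$ is supported in $[-2d,2d]$, $\|q_N\|\leq\|q_0\|$, and $|\widehat{q_N}(\xi)|=|\sin\tau\xi|^N|\widehat{q_0}(\xi)|$. Plancherel's theorem on the interval $|\xi-\pi N/(2d)|\leq1$ gives, for large $N$,
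\begin{equation}\label{eq66}
\|Q^{T-1}q_N\|\geq cN^{-1}e^{-CN^b}.
\end{equation}
For $r>0$ we also have
\[
\Big|\int e^{\pm ry}q_N(y)\,dy\Big|\leq C\sinh^N(\tau r)\,e^{dr}\leq C(\tau r)^Ne^{2dr}.
\]
By \eqref{eq64}, for $|x|\geq3d$ and $j\geq1$,
\[
|Q^jq_N(x)|\leq\frac{C\,N!\,\tau^N}{(|x|-2d)^{N+1}}\leq\frac{C\,N!\,N^{-N}}{|x|-2d}\leq\frac{C\,2^{-N}}{|x|-2d}.
\]
Thus $\|Q^jq_N\|_{L^2(\omega)}\leq C2^{-N}$. Since $b<1$, this and \eqref{eq66} contradict \eqref{eq65} as $N\to\infty$.
\end{proof}

\begin{remark}\label{rem62}
Let $b\geq1$ and $g(x)=x$. Suppose that a solution of \eqref{eq61} has $x_0=x_T=0$. Then $x_{T-1}=-u_{T-1}$ is real analytic and vanishes outside $\omega$, so both are zero. By induction the whole solution vanishes before time $T$. By linearity, every truncated problem with fixed final state has exactly one feasible point. Nevertheless, if $\omega$ is thick, the principle holds in normal form.
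\end{remark}

\begin{remark}\label{rem63}
Pointwise constraints are also allowed in the positive result. Let $b\geq1$ and $U_t=\{u\in L^2(\omega):|u|\leq1\}$, a set with empty interior. Suppose that for some $\varepsilon>0$ and some thick set $E\subset\omega$ we have $|\hat u_t|\leq1-\varepsilon$ on $E$ for all $t$. Since $Q$ is bounded from $L^2$ to $L^\infty$, there is $c>0$ such that $c\,{\bf1}_EQq/\|q\|\in V_t$ for all $q\neq0$. Hence $|B_t^*q|_t\geq c\|Qq\|_{L^2(E)}^2/\|q\|$. Inequality \eqref{eq63}, with $E$ in place of $\omega$, then gives (HO) with the exponent $\mu/2$. So Theorem \ref{thm23} applies to every such optimal process of a $\beta$-discounted problem which satisfies (H2).
\end{remark}

\begin{thebibliography}{99}
\bibitem{AKV} S. M. Aseev, M. I. Krastanov and V. M. Veliov, {\it Optimality conditions for discrete-time optimal control on infinite horizon}, Pure Appl. Funct. Anal. {\bf 2} (2017), 395--409.
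\bibitem{BB1} M. Bachir and J. Blot, {\it Infinite dimensional infinite-horizon Pontryagin principles for discrete-time problems}, Set-Valued Var. Anal. {\bf 23} (2015), 43--54.
\bibitem{BB2} M. Bachir and J. Blot, {\it Infinite dimensional multipliers and Pontryagin principles for discrete-time problems}, arXiv:1606.09567.
\bibitem{BB3} M. Bachir and J. Blot, {\it Discrete time Pontryagin principles in Banach spaces}, arXiv:1705.06443.
\bibitem{Bl} J. Blot, {\it Infinite-horizon Pontryagin principles without invertibility}, J. Nonlinear Convex Anal. {\bf 10} (2009), no. 2.
\bibitem{BC} J. Blot and H. Chebbi, {\it Discrete time Pontryagin principles with infinite horizon}, J. Math. Anal. Appl. {\bf 246} (2000), 265--279.
\bibitem{BH} J. Blot and N. Hayek, {\it Infinite-horizon optimal control in the discrete-time framework}, Springer, New York, 2014.
\bibitem{BN} J. Blot and T.-N. Ngo, {\it Lightenings of assumptions for Pontryagin principles in infinite horizon and discrete time}, arXiv:1601.08147.
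\bibitem{Cl} F. H. Clarke, {\it A new approach to Lagrange multipliers}, Math. Oper. Res. {\bf 1} (1976), 165--174.
\bibitem{Gr} L. M. Graves, {\it Some mapping theorems}, Duke Math. J. {\bf 17} (1950), 111--114.
\bibitem{Ha} H. Halkin, {\it Necessary conditions for optimal control problems with infinite horizons}, Econometrica {\bf 42} (1974), 267--272.
\bibitem{HJ} V. Havin and B. J\"oricke, {\it The uncertainty principle in harmonic analysis}, Springer, Berlin, 1994.
\bibitem{Jo} F. John, {\it Continuous dependence on data for solutions of partial differential equations with a prescribed bound}, Comm. Pure Appl. Math. {\bf 13} (1960), 551--585.
\bibitem{Ko} A. Koenig, {\it Lack of null-controllability for the fractional heat equation and related equations}, SIAM J. Control Optim. {\bf 58} (2020), 3130--3160.
\bibitem{KS} M. Kot and W. M. Schaffer, {\it Discrete-time growth-dispersal models}, Math. Biosci. {\bf 80} (1986), 109--136.
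\bibitem{LY} X. Li and J. Yong, {\it Optimal control theory for infinite dimensional systems}, Birkh\"auser, Boston, 1995.
\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang and X. Zhang, {\it Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems}, arXiv:2102.00652.
\bibitem{Mo} J. Moser, {\it A rapidly convergent iteration method and non-linear partial differential equations I}, Ann. Scuola Norm. Sup. Pisa (3) {\bf 20} (1966), 265--315.
\bibitem{PW} K. D. Phung and G. Wang, {\it Quantitative unique continuation for the semilinear heat equation in a convex domain}, J. Funct. Anal. {\bf 259} (2010), 1230--1247.
\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, {\it Impulse output rapid stabilization for heat equations}, J. Differential Equations {\bf 263} (2017), 5012--5041.
\bibitem{SG} I. E. Segal and R. W. Goodman, {\it Anti-locality of certain Lorentz-invariant operators}, J. Math. Mech. {\bf 14} (1965), 629--638.
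\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang and Y. Zhang, {\it Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$}, J. Math. Pures Appl. {\bf 126} (2019), 144--194.
\end{thebibliography}
\end{document}
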